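\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}

\title{The price of additivity in multivariate Hodrick-Prescott filtering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When each linear aggregate of a vector time series is detrended with its own Hodrick-Prescott filter, the trends do not add up. We determine, up to an absolute constant, how much accuracy must be given up to make them do so. The data are $N$ observations on $d$ series, consisting of arbitrary trends plus Gaussian white noise with a known covariance matrix. We construct one additive estimator whose total mean squared error, for every aggregate at once, exceeds that of the best Hodrick-Prescott filter for the aggregate by at most $C\min(d,N)$ times its noise variance. For $d\ge2$ no estimator improves on this order. It follows that the multivariate filter with the best signal-noise matrix can be matched with a standardized excess error of the optimal order $d\min(d,N)$, with or without common trends. The estimator is randomized and is built from linear regressions and eigendecompositions; the constant we obtain is very large. A conditional version of the bound holds for an unknown noise covariance, given a bound on the roughness of the trends.
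\end{abstract}

\section{Introduction}
The trend of an aggregate, such as the industrial production of a group of countries, can be obtained in two ways. The \emph{direct} method filters the aggregate itself, with a smoothing parameter suited to it. The \emph{indirect} method sums the trends of the components. The first breaks accounting identities. The second preserves them, but can be far less accurate.

The conflict disappears when the joint law of the series is known, since optimal multivariate signal extraction is additive and is optimal for each aggregate (Geweke (1978)). For the filter of Hodrick \& Prescott (1997), Poloni \& Sbrana (2015) show that the multivariate smooth-trend model decouples along the eigenvectors of a signal-noise matrix. They estimate this matrix by META, a method that assembles univariate fits of aggregates. As they point out, their results require the model to hold for the whole system.

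We ask what can be achieved when nothing is assumed about the trends. Can a single set of trends be as accurate, for \emph{every} aggregate, as the direct filter with the best smoothing parameter for that aggregate? For Gaussian white noise with known covariance we show that it can, up to an excess in the total squared error of order $\min(d,N)$ noise variances (Theorem~\ref{main}). For $d\ge 2$ this order is necessary (Proposition~\ref{lower}). The bound has leading constant one. It does not depend on the size or the smoothness of the trends, and for $N\ge d$ it does not grow with $N$. For comparison, a single aggregate can be smoothed with an excess of order one, as Bellec \& Yang (2020) proved by sharpening the theorem of Kneip (1994). The factor $d$ is therefore the price of additivity.

The closest multivariate result we know is due to Matsuda (2022). He proves that the estimator of Efron \& Morris (1972) is, for every aggregate, within $2(d+1)$ noise variances of the best \emph{constant} matrix gain, and applies it to blocks of frequencies to obtain asymptotic minimaxity. That remainder is paid once per block, and the Hodrick-Prescott gain is not constant on blocks. Solnon, Arlot \& Bach (2012) select a matrix smoothing parameter in kernel ridge regression, estimating the noise covariance as well. Their oracle inequalities cover finite or jointly diagonalizable families, with a leading constant above one and logarithmic factors. For the Hodrick-Prescott filter, Corollary~\ref{matrix} covers all signal-noise matrices, with a remainder of the optimal order. Among reconciliation methods, that of van Erven \& Cugliari (2015) improves a weighted sum of losses, and that of Wickramasuriya, Athanasopoulos \& Hyndman (2019) improves each series when the inputs are unbiased and their error covariance is known. McElroy (2018) treats accounting constraints in seasonal adjustment.

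Our construction retains the idea of decoupling. An aggregate for which a direct filter is competitive turns out to be an approximate eigenvector of a symmetric matrix computed from the data, even when no model holds. We use this matrix to merge estimators that are each tuned to a short range of signal-noise ratios.

\section{Theoretical results}
We observe
\begin{equation}\label{model}
 y_t=\mu_t+\epsilon_t\in\R^d,\qquad t=1,\dots,N,\quad N\ge3,
\end{equation}
where the $\mu_t$ are arbitrary fixed vectors and the $\epsilon_t$ are independent $\mathcal N(0,\Sigma_\epsilon)$, with $\Sigma_\epsilon$ positive definite. Let $Y$ and $\mu$ be the $N\times d$ matrices with rows $y_t'$ and $\mu_t'$, and let $D$ be the $(N-2)\times N$ matrix of second differences. The Hodrick-Prescott filter with signal-noise ratio $\delta$ is $H_\delta=(I+\delta^{-1}D'D)^{-1}$, extended by continuity to $\delta\in[0,\infty]$. The direct filter of the aggregate with weights $w\in\R^d$ has risk
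\[
 R_\delta(w)=\E\abs{H_\delta Yw-\mu w}^2 .
\]
An \emph{additive estimator} is an $N\times d$ matrix $\hat\mu$ computed from $Y$, possibly with independent randomization. It estimates $\mu w$ by $\hat\mu w$.

Throughout, $\abs{\cdot}$ is the Euclidean or Frobenius norm and $\preceq$ is the positive semidefinite order. The letter $C$ denotes positive absolute constants, which may change between occurrences, and $a\asymp b$ means $a/C\le b\le Ca$.

Put $n=N-2$. The eigenvalues of $D'D$ are $0,0$ and $0<a_1\le\dots\le a_n\le16$. The matrix $DD'$ is obtained from the square of $\operatorname{tridiag}(-1,2,-1)$ by adding $1$ to the first and to the last diagonal entry. By interlacing,
\begin{equation}\label{eig}
 a_k=\alpha(t_k),\qquad k\le t_k\le \min(k+2,n+1),\qquad \alpha(t)=16\sin^4\frac{\pi t}{2(n+1)} .
\end{equation}
In particular $a_k\asymp(k/n)^4$. We standardize the noise and expand the data in an orthonormal eigenbasis of $D'D$. Every $H_\delta$ leaves the two coefficients of the linear trend unchanged. The others are
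\begin{equation}\label{seq}
 u_k=\theta_k+e_k,\qquad e_k\sim\mathcal N(0,I_d)\ \text{independent},\qquad k=1,\dots,n,
\end{equation}
and $H_\delta$ multiplies $u_k$ by the gain $h_k(\delta)=\delta/(\delta+a_k)$. We write $u,\theta,e$ for the corresponding $n\times d$ arrays.

\subsection{The univariate case}
We first show that a short range of signal-noise ratios can be replaced by a linear space of gains of bounded dimension. Assume $n\ge d$, and fix
\[
 s=30,\qquad q=3s,\qquad J=q+1 .
\]
Let $L$ be the largest integer with $dL^q\le n$. Divide the frequencies into the blocks $B_b=\{k: d(b-1)^q<k\le db^q\}$, $b=1,\dots,L$, extending the last block up to $n$. Their sizes satisfy $db^{q-1}\le n_b\le Cdb^{q-1}$. Call a sequence \emph{piecewise polynomial} if on each block it is a polynomial in $a_k$ of degree at most $J^2$. With $\bar h_b(\delta)$ denoting the mean of $h_k(\delta)$ over $B_b$, define the increasing functions
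\begin{equation}\label{mx}
 m(\delta)=\sum_b n_b\bar h_b(\delta)^2,\qquad x(\delta)=\bigl(1+m(\delta)/d\bigr)^{1/(2s)}\ge1 .
\end{equation}
Finally, let $r(h,\vartheta)=\sum_k\{(1-h_k)^2\vartheta_k^2+h_k^2\}$ be the risk of a gain $h$ at a scalar signal $\vartheta\in\R^n$.

\begin{Proposition}\label{scalar}
\begin{enumerate}
\item[(i)] Every piecewise polynomial sequence $\phi$ satisfies $\max_{k\in B_b}\phi_k^2\le Cn_b^{-1}\sum_{k\in B_b}\phi_k^2$.
\item[(ii)] $h_k(\delta)\le C\,(d\,x(\delta)^{2s}/k)^4$.
\item[(iii)] There are an absolute integer $\kappa$ and linear spaces $\Phi_i$, $i\ge1$, of piecewise polynomial sequences with the following properties. The space $\Phi_i$ has dimension at most $J+1$, and its elements vanish after block $\kappa i$. For each $\delta$ there is $\tilde h(\delta)\in\Phi_{\lfloor x(\delta)\rfloor}$, with entries in $[0,1]$, such that $\abs{\tilde h(\delta)-h(\delta)}^2\le Cd$. If $\delta$ minimizes $r(h(\delta),\vartheta)$ over $[0,\infty]$, then
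\[
 r(\tilde h(\delta),\vartheta)\le r(h(\delta),\vartheta)+Cd .
\]
\end{enumerate}
\end{Proposition}
\begin{proof}
(i) The claim is trivial for bounded $n_b$. Write the block as $(k_-,k_+]$, let $\mathcal I=[k_-,\min(k_++2,n+1)]$, and let $\phi_k=p(a_k)$. By Markov's inequality for the derivative of a polynomial, $\abs p\ge\frac12\max_{\alpha(\mathcal I)}\abs p$ on a subinterval of $\alpha(\mathcal I)$ of relative length $1/(4J^4)$. Since $\alpha'(t)\asymp t^3(n+1-t)/n^5$, the maximum of $\alpha'$ on $\mathcal I$ is at most $C$ times its mean. The preimage of the subinterval thus has length at least $n_b/C$. By \eqref{eig}, when $n_b$ is large it contains at least $n_b/C$ of the points $t_k$, $k\in B_b$.

(ii) Put $z=\delta/(\delta+16)\in[0,1]$ and $\ell=nz^{1/4}$. Then
\[
 h_k=\frac{16z}{a_k+z(16-a_k)}\asymp\min\{1,(\ell/k)^4\}.
\]
Hence $m\le C(\ell+1)$. If $\ell\ge d$, the blocks meeting $[1,\ell]$ contain only indices below $C\ell$, so $m\ge\ell/C$. Therefore $\ell+d\asymp m+d=dx^{2s}$, which gives (ii).

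(iii) Regard $x$ as a function of $z$. Choose $z_+$ with $i+1\le x(z_+)\le i+2$, or $z_+=1$ if there is no such value. We claim that
\begin{equation}\label{width}
 0\le1-z/z_+\le C/i\qquad\text{whenever }\lfloor x(z)\rfloor=i .
\end{equation}
This is trivial for bounded $i$. For large $i$ we have $\ell>2^qd$ throughout $[z,z_+]$, so all indices in the blocks meeting $[\ell/2,\ell]$ are of order $\ell$. For these indices both $h_k$ and $\partial h_k/\partial\log z=h_ka_k/(a_k+z(16-a_k))$ are at least $1/C$. Thus $\partial m/\partial\log z\ge\ell/C$. This gives $\partial\log x/\partial\log z\ge1/C$, and \eqref{width} follows.

Let $\psi_k=1/(16z_++(1-z_+)a_k)$. On $B_b$, let $a_*$ and $\psi_*$ be the values of $a_k$ and $\psi_k$ at the last index, and put
\[
 \varrho_k=(1-z_+)(a_*-a_k)\psi_*,\qquad \tilde\psi_k=\psi_*\sum_{l<J}\varrho_k^l=\psi_k(1-\varrho_k^J).
\]
Here $0\le\varrho_k\le1-a_k/a_*\le C/b$, by \eqref{eig} and because $\alpha(t)/t^4$ decreases. We have the expansion with nonnegative terms
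\[
 1-h_k=(1-z)a_k\sum_{l\ge0}(z_+-z)^l(16-a_k)^l\psi_k^{l+1},
\]
a convergent geometric series with ratio at most $1-z/z_+$. On the first $\kappa i$ blocks, define $1-\tilde h_k$ by keeping the terms with $l<J$ and replacing $\psi_k$ by $\tilde\psi_k$. On later blocks set $\tilde h_k=0$. Let $\Phi_i$ be spanned by the restrictions to the first $\kappa i$ blocks of the sequences $1$ and $a_k(16-a_k)^l\tilde\psi_k^{l+1}$, $l<J$. These have degree at most $J^2$, and $\tilde h\in\Phi_i$.

On $B_b$ with $b\le\kappa i$ we have $h_k\le\tilde h_k\le1$ and $\tilde h_k-h_k\le C(i^{-J}+b^{-J})$. The sum of these differences is at most $Cd$. On these blocks the squared bias therefore does not increase, while the increase in variance and the contribution to $\abs{\tilde h-h}^2$ are at most $Cd$.

It remains to consider $k>k_0=d(\kappa i)^q$, when $\kappa i<L$. By (ii), we can fix $\kappa\ge2$ so that $h_{k_0}\le1/3$. Since $k_0\ge dx^{3s}$, (ii) also gives $k_0h_{k_0}\le Cd$ and $\sum_{k>k_0}h_k^2\le Cd$. Now let $\delta$ be optimal for $\vartheta$, and compare it with the larger gain $h^\circ=h(a_{k_0})$:
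\[
 \sum_k\{(1-h_k)^2-(1-h^\circ_k)^2\}\vartheta_k^2\le\sum_k(h_k^\circ)^2\le Ck_0 .
\]
All the terms in braces are nonnegative. For $k>k_0$ they are at least $h^\circ_k-h_k$, because $h_k\le h_k^\circ\le1/2$. For such $k$ we also have $h_k/h^\circ_k\le2h_{k_0}\le2/3$, and so $h_k\le6h_{k_0}(h_k^\circ-h_k)$. Setting these gains to zero thus raises the squared bias by at most $2\sum_{k>k_0}h_k\vartheta_k^2\le Ck_0h_{k_0}\le Cd$.
\end{proof}

\subsection{The multivariate case}
Filtering series by series can lose an amount of order $N$. Take two series with $\Sigma_\epsilon=I$ and a common trend whose second differences are white noise of unit variance, and filter the first with ratio $\delta_1$. The difference of the two series has $R_0=4$, while its indirect estimate has risk at least $\tr H_{\delta_1}^2$. This is $o(N)$ only if $\delta_1\to0$. But then the expected squared bias $\sum_ka_k/(a_k+\delta_1)^2$ of the first series exceeds any multiple of $N$.

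The multivariate filter removes this defect when the model is known. Given a positive semidefinite covariance $\Sigma_\xi$ for the second differences of the trend, choose $P$ with $PP'=\Sigma_\epsilon$ and $P\diag(\delta_1,\dots,\delta_d)P'=\Sigma_\xi$, as in Poloni \& Sbrana (2015), Proposition~2. If $w_1',\dots,w_d'$ are the rows of $P^{-1}$, the filter $\hat\mu(\Sigma_\xi)$ is defined by $\hat\mu(\Sigma_\xi)w_i=H_{\delta_i}Yw_i$. We have $w_i'\Sigma_\epsilon w_i=1$, and the standardized risk of any additive estimator is
\begin{equation}\label{trace}
 \mathcal R(\hat\mu):=\E\abs{(\hat\mu-\mu)\Sigma_\epsilon^{-1/2}}^2=\sum_{i=1}^d\E\abs{(\hat\mu-\mu)w_i}^2 .
\end{equation}
The next result limits what is possible without knowing $\Sigma_\xi$. Its proof is an integration by parts in the manner of the van Trees inequality (Gill \& Levit (1995)).

\begin{Proposition}\label{lower}
Let $d\ge2$ in model \eqref{model}. For every additive estimator, even one that uses $\Sigma_\epsilon$, there are $\mu$ and $\Sigma_\xi$ such that
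\[
 \mathcal R(\hat\mu)\ge\mathcal R(\hat\mu(\Sigma_\xi))+d\min(d,N)/C .
\]
Consequently there are $w\ne0$ and $\delta$ for which
\[
 \E\abs{(\hat\mu-\mu)w}^2\ge R_\delta(w)+\min(d,N)\,w'\Sigma_\epsilon w/C .
\]
\end{Proposition}
\begin{proof}
The second statement follows from the first by \eqref{trace}. For the first, take $\Sigma_\epsilon=I$. Let $\Pi$ be a uniformly distributed orthogonal projection of rank $p=\lfloor d/2\rfloor$, and set $\Sigma_\xi=16(I+\Pi)$. Given $\Pi$, draw the $\theta_k$ independently from $\mathcal N(0,\Sigma_\xi/a_k)$. Draw the two linear-trend coefficients independently from $\mathcal N(0,\tau I)$. On these two coefficients no estimator can improve on the filter by more than $2d/(1+\tau)$ on average. Letting $\tau\to\infty$, we may ignore them.

Write $c_k=a_k/(a_k+32)$, $h_k=h_k(16)$, $\beta_k=c_kh_k$ and $\mathsf B=\diag(\beta_k)$. Given $\Pi$, the vector $u_k$ has precision $c_k$ on the range of $\Pi$ and $c_k+\beta_k$ on its kernel. The multivariate filter is the conditional mean $\theta^\Pi=\E[\theta\mid u,\Pi]=\diag(h_k)u+\mathsf Bu\Pi$. The average excess risk of an estimator $\hat\theta$ is therefore $\E\abs{\theta^\Pi-\hat\theta}^2$, which we may assume finite.

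The posterior density of $\Pi$ is proportional to $\exp(\frac12\tr\Pi Q)$, where $Q=u'\mathsf Bu$. For skew-symmetric $A$, the uniform law is invariant under $\Pi\mapsto \exp(tA)\Pi\exp(-tA)$. Differentiating at $t=0$ gives
\[
 \E\bigl[A\Pi-\Pi A+\tfrac12\tr\{A(\Pi Q-Q\Pi)\}\,\Pi\bigm|u\bigr]=0 .
\]
Take for $A$ the difference of the matrix units in positions $(i,j)$ and $(j,i)$, read the entry $(l,j)$, and sum over $j$. The result is $\E[d\Pi-pI-\Pi Q(I-\Pi)\mid u]=0$. Hence
\[
 \Psi=\mathsf Bu\,\{d\Pi-pI-\Pi Q(I-\Pi)\}
\]
is orthogonal to every square integrable function of the data and of the randomization.

In an orthonormal basis adapted to $\Pi$, write $u=[U_1\ U_2]$, so that
\[
 \Psi=\bigl[(d-p)\mathsf BU_1\quad -\mathsf B(pI+U_1U_1'\mathsf B)U_2\bigr].
\]
With $T=\sum_kc_kh_k^2$, we get $\E\langle\theta^\Pi-\hat\theta,\Psi\rangle=(d-p)\E\abs{\mathsf BU_1}^2=p(d-p)T$. The entry $(k,l)$ of $pI+U_1U_1'\mathsf B$ has mean $p(1+h_k)$ if $k=l$ and zero otherwise, and its variance is at most $2p\beta_l^2/(c_kc_l)$. The entries of $U_2$ are independent of each other and of $U_1$, with variance at most $1/c_l$ in row $l$. It follows that $\E\abs\Psi^2\le p(d-p)T(d-p+4p+2n)$. By the Cauchy--Schwarz inequality,
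\[
 \E\abs{\theta^\Pi-\hat\theta}^2\ge\frac{p(d-p)T}{d+3p+2n}.
\]
Finally $h_k\ge1/2$, $c_k\ge a_k/48$ and $\sum_ka_k=6n$, so $T\ge n/32$.
\end{proof}

\section{Trend estimation for all aggregates}\label{sec:est}
We now describe an estimator that attains the order in Proposition~\ref{lower}. If $n<d$ it is $\hat\mu=Y$. Otherwise it keeps the two linear-trend coefficients and estimates $\theta$ in \eqref{seq}.

A \emph{filter} is a sequence $g=(g_k)_{k\le n}$ of vectors in $\R^d$ with piecewise polynomial coordinates. Filters form a Euclidean space $\cV=\cV_1\oplus\dots\oplus\cV_L$, where $\cV_b$ consists of those supported on $B_b$ and has dimension at most $Cd$. For an $n\times d$ array $v$, define $F(v):\cV\to\R^n$ by $F(v)g=(g_k'v_k)_k$. A linear map $G:\R^d\to\cV$ yields the additive estimate $F(u)G$ of $\theta$. The map $\one$ given by $(\one w)_k=w$ reproduces the data.

If $v$ has mean $\theta$ and independent entries of variance $\sigma^2\ge1$, put
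\[
 \tilde\Gamma=F(v)'F(v)-(\sigma^2-1)I ,
\]
and obtain $\hat\Gamma$ by raising to $1/2$ the eigenvalues of $\tilde\Gamma$ that lie below $1/2$. The \emph{regression on a subspace} $\cU\subset\cV$, \emph{based on} $v$, is the unique linear map $G:\R^d\to\cU$ such that
\begin{equation}\label{normal}
 g'\{\hat\Gamma(G-\one)+\one\}=0\qquad\text{for all }g\in\cU .
\end{equation}
When no eigenvalue is raised, $Gw$ minimizes over $\cU$ an unbiased risk estimate of the type of Mallows (1973), and it does so for every $w$.

Let $\cW_j$ be the span of the filters $(\phi_kw)_k$ with $\phi\in\Phi_{j-1}+\Phi_j$ and $w\in\R^d$, where $\Phi_0=\{0\}$. The functions $\Lambda_j(t)=\max(0,1-\abs{t-j})$, $j\ge1$, sum to one on $[1,\infty)$. The procedure has four steps.
\begin{enumerate}
\item Set $\sigma_b=2b^3$ for $1\le b\le L$, and choose $\sigma_0$ so that $\sum_{b=0}^L\sigma_b^{-2}=1$. Draw independent standard Gaussian arrays $\zeta^0,\dots,\zeta^L$, and form
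\[
 u^b=u+\sigma_b\zeta^b-\sum_{c=0}^L\zeta^c/\sigma_c .
\]
\item Start from $\cT_L=\{0\}$. For $b=L,\dots,1$, let $G_b$ be the regression on $\cV_b\oplus\cT_b$ based on $u^b$, and let $\cT_{b-1}$ be the range of $G_b$.
\item Define $d\times d$ matrices $Q_b$ by $Q_bw=n_b^{-1}\sum_{k\in B_b}(G_1w)_k$. Form the matrix versions of \eqref{mx},
\[
 M=\sum_bn_bQ_b'Q_b,\qquad X=(I+M/d)^{1/(2s)} .
\]
\item Let $Z_j$ be the regression on $\cS_j=\cT_0+\cW_j$ based on $u$. Return
\[
 \hat\theta=F(u)Z,\qquad Z=\sum_{j\ge1}Z_j\Lambda_j(X).
\]
\end{enumerate}

Step 1 is Gaussian sample cloning (see Nemirovski (2000)). Computing covariances shows that
\begin{equation}\label{clone}
 u^b=\theta+\sigma_be^b,\qquad e=\sum_{b=0}^Le^b/\sigma_b,
\end{equation}
where $e^0,\dots,e^L$ are independent standard Gaussian arrays.

Each $Z_j$ competes with a short range of signal-noise ratios, and the difficulty lies in merging them. The matrix $X$ assigns directions to ranges, much as the signal-noise matrix does under the smooth-trend model. Errors in its eigenvectors would ordinarily be multiplied by the trends, which are unbounded. Step 2 prevents this. It supplies at most $d$ common regressors that bring all the $Z_j$ close to one another.

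At most $2d$ of the matrices $\Lambda_j(X)$ are nonzero. Thus at most $L+2d$ regressions are needed, each with $O(d)$ regressors. The remaining work consists of symmetric eigendecompositions and of scalar bisections, not involving the data, for the points $z_+$.

\begin{Theorem}\label{main}
Consider model \eqref{model} with Gaussian white noise and known $\Sigma_\epsilon$. There is an absolute constant $C$ such that the additive estimator above satisfies, for all $\mu\in\R^{N\times d}$ and all $w\in\R^d$,
\[
 \E\abs{(\hat\mu-\mu)w}^2\le\min_{\delta\in[0,\infty]}R_\delta(w)+C\min(d,N)\,w'\Sigma_\epsilon w .
\]
\end{Theorem}
Equivalently, the mean squared error matrix of $\hat\mu$ is below that of every $H_\delta Y$ in the positive semidefinite order, up to $C\min(d,N)\Sigma_\epsilon$. The proof is in Section~\ref{sec:proof}. There we establish the following inequality, valid for $n\ge d$ and for all $\theta$, $\delta$ and $w$. With $f=(\tilde h_k(\delta)w)_k$,
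\begin{equation}\label{key}
 \E\abs{\hat\theta w-\theta w}^2+\tfrac18\E\abs{\hat\theta w-F(u)f}^2\le\E\abs{F(u)f-\theta w}^2+Cd\abs w^2 .
\end{equation}

\section{Detrending multiple time series: two applications}
The first application concerns the choice of the signal-noise matrix.

\begin{Corollary}\label{matrix}
Under the assumptions of Theorem~\ref{main}, for every $\mu$,
\[
 \mathcal R(\hat\mu)\le\inf_{\Sigma_\xi\succeq0}\mathcal R(\hat\mu(\Sigma_\xi))+Cd\min(d,N).
\]
For $d\ge2$ the order of the remainder cannot be improved.
\end{Corollary}
\begin{proof}
Fix $\Sigma_\xi$, apply Theorem~\ref{main} to each pair $(w_i,\delta_i)$, and use \eqref{trace}. Optimality is Proposition~\ref{lower}.
\end{proof}
The bound can be averaged over any random trend independent of the noise. In particular it holds under the smooth-trend model, whatever the distribution of the trend shocks and whatever the rank of $\Sigma_\xi$.

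The second application dispenses with knowledge of $\Sigma_\epsilon$, by estimating it from the high frequencies.

\begin{Corollary}\label{unknown}
Consider model \eqref{model} with $\Sigma_\epsilon$ unknown. Suppose that a number $\rho\ge d$ is known such that $\abs{D\mu w}^2\le\rho\,w'\Sigma_\epsilon w$ for all $w$. Let $\mathcal F$ be generated by the $\nu=\lfloor n/2\rfloor$ coefficients of $Y$ of highest frequency. There are an additive estimator and an event in $\mathcal F$, of probability at least $1-2\exp(-\rho)$, on which
\[
 \E\bigl[\abs{(\hat\mu-\mu)w}^2\bigm|\mathcal F\bigr]\le\min_\delta R_\delta(w)+C\rho\,w'\Sigma_\epsilon w\qquad\text{for all }w .
\]
\end{Corollary}
\begin{proof}
In this proof the coefficients are not standardized, and $w'\Sigma_\epsilon w=1$. The $\nu$ highest frequencies have $a_k\ge4$, so they carry at most $\rho/4$ of the energy of $\theta w$. We estimate these coefficients by zero, at a cost of at most $\rho/4$. If $\nu<36\rho$, it suffices to leave the others unfiltered.

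Otherwise, let $U$ be the array of these $\nu$ coefficients and set $\tilde\Sigma=U'U/(\sqrt\nu+3\sqrt\rho)^2$. The singular values of a standard Gaussian $\nu\times d$ matrix lie within $\sqrt d+t$ of $\sqrt\nu$ with probability at least $1-2\exp(-t^2/2)$ (Davidson \& Szarek (2001), Theorem~II.13). Taking $t=\sqrt{2\rho}$, those of $U\Sigma_\epsilon^{-1/2}$ lie within $3\sqrt\rho$ of $\sqrt\nu$. Then $(1-\varepsilon)\Sigma_\epsilon\preceq\tilde\Sigma\preceq\Sigma_\epsilon$ with $\varepsilon=12\sqrt{\rho/\nu}$, and $\tilde\Sigma$ is invertible. We condition on such a $U$.

Replace the rows of $U$ by fresh $\mathcal N(0,\tilde\Sigma)$ vectors, and run the procedure with $\tilde\Sigma$ in place of $\Sigma_\epsilon$. The modified array $u$ has mean $\theta^\circ$, which is $\theta$ with its last $\nu$ rows set to zero. In the other rows, split the noise into independent parts with covariances $\tilde\Sigma$ and $\Sigma_\epsilon-\tilde\Sigma$, and call the second part $e^*$. Let $\delta$ be optimal for $\theta^\circ w$. Apply \eqref{key} conditionally on $e^*$, to the signal $\theta^\circ+e^*$.

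Changing the target back to $\theta^\circ$ adds $2\E[(\hat\theta w-F(u)f)'e^*w]$ to the difference of the two risks. In this term $e^*w$ may be replaced by $\E[e^*w\mid u]$, whose nonzero entries are $e_k'\Sigma_\epsilon^{-1}(\Sigma_\epsilon-\tilde\Sigma)w$. The term is therefore at most $\frac18\E\abs{\hat\theta w-F(u)f}^2+8n\varepsilon^2$, and
\[
 \E\abs{\hat\theta w-\theta^\circ w}^2\le r(\tilde h(\delta),\theta^\circ w)+C\rho .
\]
Proposition~\ref{scalar}(iii) and $r(h,\theta^\circ w)\le r(h,\theta w)$ complete the proof.
\end{proof}

\section{Conclusions}
Under Gaussian white noise with known covariance, the choice between direct and indirect Hodrick-Prescott filtering can be avoided without a model for the trends. One additive estimator matches the best direct filter of every aggregate, at a cost of order $\min(d,N)$ noise variances over the whole sample, and for $d\ge2$ this order is exact.

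The result settles the order only. The exponents in the construction were chosen to keep the proof short, and they make $C$ far too large to give guidance for samples of the usual size. A version with moderate constants remains to be found. Serially correlated cycles and non-Gaussian noise are not covered.

\section{Proof of Theorem 1}\label{sec:proof}
If $n<d$, the risk of $Y$ is $Nw'\Sigma_\epsilon w$ and the claim is immediate. If $n\ge d$, the theorem follows from \eqref{key} and Proposition~\ref{scalar}(iii), on taking $\abs w=1$ and $\delta$ optimal for $\theta w$. It remains to prove \eqref{key}.

For a nonnegative random variable, write $\mathsf X\lesssim t$ if $(\E \mathsf X^r)^{1/r}\le C_rt$ for every $r\ge1$, with $C_r$ depending only on $r$. Such bounds can be added and multiplied, by the inequalities of Minkowski and H\"older. Define
\[
 \Gamma=I+F(\theta)'F(\theta),\qquad \norm g^2=g'\Gamma g,\qquad K=\Gamma^{-1}\one,\qquad G^*=\one-K .
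\]
The operator $\Gamma$ is block diagonal, and $\abs g\le\norm g$. A superscript $(c)$ denotes restriction to block $c$. For $A:\R^d\to\cV$ and a subspace $\cU$, put
\[
 \norm A=\sup_{\abs w\le1}\norm{Aw},\qquad [A]_{\cU}=\sup\{g'Aw: g\in\cU,\ \norm g\le1,\ \abs w\le1\}.
\]
We shall use the bound $\norm{K^{(c)}}^2\le n_c$ and the identity
\begin{equation}\label{score}
 \hat\Gamma(G-\one)+\one=\hat\Gamma(G-G^*)-(\hat\Gamma-\Gamma)K .
\end{equation}
Proposition~\ref{scalar}(i) gives
\begin{equation}\label{flat}
 \abs{g_k}^2\le C\abs{g^{(c)}}^2/n_c\qquad(g\in\cV,\ k\in B_c).
\end{equation}

\begin{Lemma}\label{chaos}
Let $g$ range over a fixed subspace of $\cV$, and $w$ over a Euclidean space, both of dimension at most $p$, where $p\ge d$. Consider a random bilinear form in $(g,w)$ of the type
\begin{equation}\label{form}
 \sum_k\bigl\{l_k'e_k+\gamma\,[(g_k'e_k)(f_k'e_k)-g_k'f_k]\bigr\},
\end{equation}
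with $e$ standard Gaussian and with $l_k=l_k(g,w)$, $f_k=f_k(w)$ and $\gamma\ge0$ nonrandom. Suppose that $\sum_k\abs{l_k}^2\le\lambda^2$ and $\gamma\max_k\abs{f_k}\le\lambda$ whenever $\norm g\le1$ and $\abs w\le1$. Then the supremum of \eqref{form} over such $g,w$ is $\lesssim\lambda p/\sqrt d$.
\end{Lemma}
\begin{proof}
Fix $g$ and $w$. The linear part is Gaussian with variance at most $\lambda^2$. The other terms are independent and centered, with subexponential norms at most $C\lambda\abs{g_k}$. We have $\sum_k\abs{g_k}^2\le1$, and $\abs{g_k}\le C/\sqrt d$ by \eqref{flat}. By Bernstein's inequality (Vershynin (2018), Theorem~2.8.1), the form exceeds $C\lambda(\sqrt t+t/\sqrt d)$ in absolute value with probability at most $4\exp(-t)$. Its supremum is at most twice its maximum over $1/4$-nets of the two unit spheres, which contain at most $9^{2p}$ pairs. A union bound and integration of the tail give the claim.
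\end{proof}

\begin{Lemma}\label{gram}
Let $\tilde\Gamma$ and $\hat\Gamma$ be based on $v=\theta+\sigma e$, where $1\le\sigma\le2b^3$, and restrict all operators to the blocks $c\ge b$.
\begin{enumerate}
\item[(a)] Let $\eta_c$ be the spectral norm of $\Gamma^{-1/2}(\hat\Gamma-\Gamma)\Gamma^{-1/2}$ on $\cV_c$. Then $\eta_c\lesssim c^{-30}$. Moreover $0\preceq\hat\Gamma-\tilde\Gamma\preceq\sigma^2\chi_cI$ on $\cV_c$, for an indicator $\chi_c\lesssim c^{-2q}$.
\item[(b)] $F(e)'F(e)\preceq\omega I$ and $\Gamma/\Omega\preceq\hat\Gamma\preceq\Omega\Gamma$, where $\omega\lesssim1$ and $1\le\Omega\lesssim1$.
\item[(c)] For a fixed subspace $\cU$ of dimension at most $Cd$ and a fixed map $A$,
\[
 [(\hat\Gamma-\Gamma)A]_{\cU}\lesssim\sigma^2\sqrt d\,\max_c\norm{A^{(c)}}/\sqrt{n_c}.
\]
\end{enumerate}
\end{Lemma}
\begin{proof}
The quantity $g'(\tilde\Gamma-\Gamma)f$ is of the type \eqref{form}, with $\gamma=\sigma^2$ and $l_k=\sigma(g_k'\theta_k)f_k+\sigma(f_k'\theta_k)g_k$. Suppose that $\norm g\le1$ and $\norm{f^{(c)}}^2\le n_c$ for all $c$. Then \eqref{flat} gives
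\begin{equation}\label{coef}
 \abs{f_k}\le C,\qquad \sum_k\abs{l_k}^2\le C\sigma^2\sum_c\norm{g^{(c)}}^2\norm{f^{(c)}}^2/n_c\le C\sigma^2 .
\end{equation}
Lemma~\ref{chaos} now yields (c) with $\tilde\Gamma$ in place of $\hat\Gamma$.

Define $\tilde\eta_c$ like $\eta_c$, but with $\tilde\Gamma$. Taking $g,f\in\cV_c$ gives $\tilde\eta_c\lesssim\sigma^2\sqrt{d/n_c}\le4c^{-38}$. The case $\theta=0$, $\sigma=1$ gives the claim on $\omega$.

Let $\chi_c$ be the indicator of $\tilde\eta_c>1/2$. Then $\chi_c\le(2\tilde\eta_c)^6\lesssim c^{-2q}$. If $\chi_c=0$, we have $\hat\Gamma=\tilde\Gamma\succeq\Gamma/2$ on $\cV_c$. In any case $\tilde\Gamma\succeq-(\sigma^2-1)I$. This proves (a). It also completes (c), because $\sum_c\chi_c\sqrt{n_c}\lesssim\sqrt d$.

The upper bound on $\hat\Gamma$ follows from $\sum_c\eta_c\lesssim1$. For the lower bound on a block with $\chi_c=1$, use $F(v)'F(v)\preceq\hat\Gamma+\sigma^2I$ and $I\preceq2\hat\Gamma$ to get
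\[
 \Gamma\preceq I+2F(v)'F(v)+2\sigma^2\omega I\preceq C\sigma^2(1+\omega)\hat\Gamma .
\]
Since $\sum_{c\ge b}\sigma^2\chi_c\lesssim1$, (b) follows.
\end{proof}

We turn to Step 2. Let $\cU_b=\cV_1\oplus\dots\oplus\cV_b\oplus\cT_b$ for $0\le b\le L$, and $\cU_b=\cV$ for $b>L$. These spaces increase with $b$. The space $\cU_b$ has dimension at most $Cd(b+1)$ and is determined by $u^{b+1},\dots,u^L$. Let $\Pi_b$ be the projection onto $\cU_b$ that is orthogonal for $\norm\cdot$.

\begin{Lemma}\label{chain}
For every $b\ge1$, $\norm{\Pi_b(G_1-G^*)}\lesssim b^7\sqrt d$. In particular $\norm{(G_1-G^*)^{(c)}}\lesssim c^7\sqrt d$.
\end{Lemma}
\begin{proof}
Let $\bar G_b$ be the projection of $G^*$ onto $\cV_b\oplus\cT_b$, and put $\nu_b=\norm{G_b-\bar G_b}$. The map $\Pi_bG^*$ equals $G^*$ on the blocks before $b$, and $\bar G_b$ on the others. Hence $\Pi_bG^*+G_b-\bar G_b$ takes values in $\cU_{b-1}$, and $\norm{(\Pi_b-\Pi_{b-1})G^*}\le\nu_b$. As $\Pi_cG^*$ agrees with $G^*$ on block $c$, we obtain for $c\ge b$
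\begin{equation}\label{tele}
 \norm{(G^*-\Pi_bG^*)^{(c)}}\le\norm{(\Pi_c-\Pi_b)G^*}\le\sum_{b<i\le c}\nu_i .
\end{equation}

Let $\hat\Gamma$ be based on $u^b$, and let $g\in\cV_b\oplus\cT_b$. From \eqref{normal}, \eqref{score} and $g'\Gamma(G^*-\bar G_b)=0$ we get
\[
 g'\hat\Gamma(G_b-\bar G_b)=g'(\hat\Gamma-\Gamma)(K+G^*-\Pi_bG^*).
\]
Taking $g$ in the range of $G_b-\bar G_b$ shows that
\[
 \nu_b\le\Omega\,[(\hat\Gamma-\Gamma)(K+G^*-\Pi_bG^*)]_{\cV_b\oplus\cT_b}.
\]
By \eqref{tele}, each block of $K+G^*-\Pi_bG^*$ has norm at most $\sqrt{n_c}\,(1+\sum_{i>b}\nu_i/\sqrt{di^{q-1}})$. We apply Lemma~\ref{gram} conditionally on $u^{b+1},\dots,u^L$. For fixed $r$, the numbers $\tau_b=(\E\nu_b^r)^{1/r}/(b^6\sqrt d)$ then satisfy
\[
 \tau_b\le C_r\Bigl(1+\sum_{i>b}i^{-38}\tau_i\Bigr).
\]
Downward induction gives $\tau_b\le C_r\prod_{i>b}(1+C_ri^{-38})$, which is bounded independently of $L$. Thus $\nu_b\lesssim b^6\sqrt d$. Finally $\Pi_bG_1=G_1$ and $\bar G_1=\Pi_1G^*$, so \eqref{tele} gives $\norm{\Pi_b(G_1-G^*)}\le\sum_{i\le\min(b,L)}\nu_i$.
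\end{proof}

From now on $\tilde\Gamma$, $\hat\Gamma$, $\eta_c$, $\chi_c$ and $\Omega$ refer to the full data $u$, with $\sigma=b=1$. Put
\[
 \Xi=F(u)'e-\one .
\]
The space $\cT_0$ depends on $e$, but the next lemma shows that it collects no more noise, in order of magnitude, than a fixed space would. The principle that noisy looks at a sample permit its reuse is familiar from adaptive data analysis (Dwork et al.\ (2015)).

\begin{Lemma}\label{reuse}
For each $j$, $[\Xi]_{\cS_j}+[(\hat\Gamma-\Gamma)K]_{\cS_j}\lesssim\sqrt d$.
\end{Lemma}
\begin{proof}
Replacing $\hat\Gamma$ by $\tilde\Gamma$ changes the second term by at most $\sum_c\chi_c\sqrt{n_c}\lesssim\sqrt d$. Let $A$ be $\Xi$ or $(\tilde\Gamma-\Gamma)K$, and let $\norm g\le1$, $\abs w\le1$. Then $g'Aw$ is of the type \eqref{form} with $\gamma=1$. In the first case $f=\one w$ and $l_k=(g_k'\theta_k)w$. In the second $f=Kw$ and \eqref{coef} applies. In both cases $\sum_k\abs{l_k}^2\le C$, $\abs{f^{(c)}}^2\le n_c$ and $\abs{f_k}\le C$.

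Since $\E A=0$, we can write $A=\sum_{b=0}^LA_b$, where
\[
 A_b=\E[A\mid u^b,\dots,u^L]-\E[A\mid u^{b+1},\dots,u^L].
\]
Condition on $u^{b+1},\dots,u^L$, and let $\bar e=\sum_{c>b}e^c/\sigma_c$. By \eqref{clone}, $g'A_bw$ is of the type \eqref{form} in the array $e^b$, with $\gamma=\sigma_b^{-2}$ and linear coefficients
\[
 \sigma_b^{-1}\{l_k+(g_k'\bar e_k)f_k+(f_k'\bar e_k)g_k\}.
\]
The entries of $\bar e$ are independent with a common variance at most one. So $F(\bar e)'F(\bar e)\preceq\bar\omega I$ with $\bar\omega\lesssim1$, by Lemma~\ref{gram}(b). Therefore $\sum_k(g_k'\bar e_k)^2\le\bar\omega$ and $\sum_{k\in B_c}(f_k'\bar e_k)^2\le\bar\omega n_c$. In view of \eqref{flat}, Lemma~\ref{chaos} applies with $\lambda=C\sqrt{1+\bar\omega}/\sigma_b$.

We apply it on $\cU_b+\cW_j$. This space is fixed by the conditioning, contains $\cS_j$, and has dimension at most $Cd(b+1)$. Thus $[A_b]_{\cS_j}\lesssim(b+1)\sqrt d/\sigma_b$, and these bounds are summable over $b$.
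\end{proof}

Fix now $\delta$ and a unit vector $w$, and write $h$, $\tilde h$, $m$, $x$ for the values at $\delta$. We show that if $G_1w$ is close to the direct filter, then $w$ is close to an eigenvector of $X$ with eigenvalue $x$. Put
\[
 v_j=(\Lambda_j(X)-\Lambda_j(x)I)w,\qquad \varepsilon_0^2=\sum_k\abs{(G_1w)_k-h_kw}^2 .
\]

\begin{Lemma}\label{eigen}
There is a random variable $\varepsilon_1\lesssim x^8\sqrt d$ such that, for all $j$,
\[
 \abs{v_j}\le C\max(j,x)^{1-s}(\varepsilon_0+\varepsilon_1)/\sqrt d .
\]
\end{Lemma}
\begin{proof}
Let $p_c=(Q_c-\bar h_cI)w$, so that $\sum_cn_c\abs{p_c}^2\le\varepsilon_0^2$. We have
\[
 (M-mI)w=\sum_cn_cQ_c'p_c+\sum_cn_c\bar h_cp_c+\sum_cn_c\bar h_c(Q_c'-Q_c)w .
\]
Multiply by $W=(M+(m+2d)I)^{-1/2}$. By the Cauchy--Schwarz inequality and the definitions of $M$ and $m$, each of the first two sums then has norm at most $\varepsilon_0$.

For the third sum, note that the block average of $G^*$ is the symmetric matrix $I-n_c^{-1}(\one^{(c)})'\Gamma^{-1}\one^{(c)}$. Hence $\abs{(Q_c'-Q_c)w}\le2n_c^{-1/2}\norm{(G_1-G^*)^{(c)}}$, and the third sum contributes at most
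\[
 \varepsilon_1=2(m+d)^{-1/2}\sum_c\sqrt{n_c}\,\bar h_c\norm{(G_1-G^*)^{(c)}} .
\]
For $c\le2x$ we use $n_c\bar h_c^2\le m$. For $c>2x$, Proposition~\ref{scalar}(ii) gives $\bar h_c\le Cc^{-4s}$, and so $\sqrt{n_c}\,\bar h_c\le C\sqrt d\,c^{-2s}$. By Lemma~\ref{chain}, $\varepsilon_1\lesssim x^8\sqrt d$. We have shown that $\abs{W(M-mI)w}\le2\varepsilon_0+\varepsilon_1$.

Let $m_*$ be an eigenvalue of $M$, and $x_*\ge1$ the corresponding eigenvalue of $X$. If $\Lambda_j(x_*)\ne\Lambda_j(x)$, then $\max(x_*,x)\ge\max(j,x)/2$. Therefore
\[
 \abs{\Lambda_j(x_*)-\Lambda_j(x)}\le\frac{\abs{x_*^s-x^s}}{\max(x_*,x)^{s-1}}
 \le\frac{C\max(j,x)^{1-s}}{\sqrt d}\,\frac{\abs{m_*-m}}{\sqrt{m_*+m+2d}} .
\]
Expanding $w$ in an eigenbasis of $M$ completes the proof.
\end{proof}

We can now prove \eqref{key}. Let $f=(\tilde h_kw)_k$, and write $\norm g_+^2=g'\hat\Gamma g$.

\medskip\noindent\emph{The regressions are close to each other.} Let $S=\hat\Gamma(G_1-\one)+\one$ and $V_j=Z_j-G_1$. By \eqref{score},
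\[
 S=\Gamma(G_1-G^*)+(\hat\Gamma-\Gamma)(G_1-G^*)-(\hat\Gamma-\Gamma)K .
\]
Since $\cS_j\subset\cU_{\kappa j}$, Lemmas \ref{gram}, \ref{chain} and \ref{reuse} give
\[
 [S]_{\cS_j}\le\norm{\Pi_{\kappa j}(G_1-G^*)}+\sum_c\eta_c\norm{(G_1-G^*)^{(c)}}+[(\hat\Gamma-\Gamma)K]_{\cS_j}\lesssim j^7\sqrt d .
\]
The map $V_j$ takes values in $\cS_j$, and \eqref{normal} reads $g'\hat\Gamma V_j=-g'S$ for $g\in\cS_j$. So $\norm{V_j}\le\Omega[S]_{\cS_j}\lesssim j^7\sqrt d$. Summing these bounds with weights $j^{-9}$, we find a single $\Theta\lesssim1$ such that
\begin{equation}\label{Theta}
 [S]_{\cS_j}+[\Xi]_{\cS_j}+\norm{V_j}\le\Theta j^9\sqrt d\qquad\text{for all }j .
\end{equation}

\noindent\emph{The two regressions next to $x$ compete with $f$.} Define the convex function
\[
 \cL(g)=\norm{g-\one w}_+^2+2(g-\one w)'(\one+\Xi)w+\abs{ew}^2 .
\]
With $\tilde\Gamma$ in place of $\hat\Gamma$, this is exactly the loss $\abs{F(u)g-\theta w}^2$. Hence, by Lemma~\ref{gram}(a) and $\sum_cn_c\E\chi_c\le Cd$,
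\begin{equation}\label{loss}
 \cL(g)\ge\abs{F(u)g-\theta w}^2,\qquad \E\cL(f)\le\E\abs{F(u)f-\theta w}^2+Cd .
\end{equation}
If $\Lambda_j(x)>0$, then $j$ is $\lfloor x\rfloor$ or $\lfloor x\rfloor+1$, and $f\in\cW_j$. Expanding $\cL$ at $Z_jw$ and using \eqref{normal},
\[
 \cL(f)-\cL(Z_jw)=\norm{f-Z_jw}_+^2+2(f-Z_jw)'\Xi w\ge\tfrac12\norm{f-Z_jw}_+^2-2\Omega[\Xi]_{\cS_j}^2 .
\]
Let $\bar g=\sum_j\Lambda_j(x)Z_jw$ and $\Delta=\norm{\bar g-f}_+$. Convexity and Lemma~\ref{reuse} give
\begin{equation}\label{near}
 \cL(\bar g)\le\cL(f)-\tfrac12\Delta^2+\Theta_1d,\qquad\Theta_1\lesssim1 .
\end{equation}

\noindent\emph{Merging costs little.} Since $\sum_jv_j=0$, we have $Zw=\bar g+\varphi$ with $\varphi=\sum_jV_jv_j$. Put $\bar V=\sum_j\Lambda_j(x)V_j$. Expanding $\cL$ at $\bar g=(G_1+\bar V)w$,
\[
 \cL(Zw)-\cL(\bar g)=2\varphi'(S+\Xi)w+2\varphi'\hat\Gamma\bar Vw+\norm\varphi_+^2 .
\]
Each $V_jv_j$ lies in $\cS_j$, and $\abs{v_j}\le1$. By \eqref{Theta},
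\begin{gather*}
 \abs{\varphi'(S+\Xi)w}\le\Theta^2d\sum_jj^{18}\abs{v_j},\qquad
 \abs{\varphi'\hat\Gamma\bar Vw}\le\Omega\Theta^2d\,(x+1)^9\sum_jj^9\abs{v_j},\\
 \norm\varphi_+^2\le\Omega\Theta^2d\Bigl(\sum_jj^9\abs{v_j}\Bigr)^2\le C\Omega\Theta^2d\sum_jj^{20}\abs{v_j}.
\end{gather*}
Since $s=30$, we have $\sum_j\max(j,x)^{21-s}\le Cx^{-8}$. Lemma~\ref{eigen} therefore bounds each of the three quantities by $C\Omega\Theta^2\sqrt d\,x^{-8}(\varepsilon_0+\varepsilon_1)$. Next, $\hat\Gamma\succeq I/2$ gives
\[
 \varepsilon_0\le\sqrt2\,\Delta+\norm{\bar V}+\abs{\tilde h-h},
\]
and the last two terms are $\lesssim x^7\sqrt d$. Consequently there is $\Theta_2\lesssim1$ such that
\begin{equation}\label{merge}
 \cL(Zw)-\cL(\bar g)+\tfrac14\norm\varphi_+^2\le\Theta_2\sqrt d\,(\Delta+\sqrt d).
\end{equation}

Finally, $\abs{\hat\theta w-F(u)f}^2\le\norm{Zw-f}_+^2\le2\Delta^2+2\norm\varphi_+^2$. Combining this with \eqref{near} and \eqref{merge},
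\begin{align*}
 \cL(Zw)+\tfrac18\abs{\hat\theta w-F(u)f}^2
 &\le\cL(f)-\tfrac14\Delta^2+\Theta_2\sqrt d\,\Delta+(\Theta_1+\Theta_2)d\\
 &\le\cL(f)+(\Theta_1+\Theta_2+\Theta_2^2)\,d .
\end{align*}
Taking expectations and using \eqref{loss} gives \eqref{key}, and with it Theorem~\ref{main}. \qed

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
Bellec, P.~C. \& Yang, D. (2020). The cost-free nature of optimally tuning Tikhonov regularizers and other ordered smoothers. \emph{Proceedings of ICML}; arXiv:1905.12517.

Davidson, K.~R. \& Szarek, S.~J. (2001). Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, vol.~1.

Dwork, C., Feldman, V., Hardt, M., Pitassi, T., Reingold, O. \& Roth, A. (2015). The reusable holdout: preserving validity in adaptive data analysis. \emph{Science} 349.

Efron, B. \& Morris, C. (1972). Empirical Bayes on vector observations: an extension of Stein's method. \emph{Biometrika} 59.

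Geweke, J. (1978). The temporal and sectoral aggregation of seasonally adjusted time series. In A.~Zellner (ed.), \emph{Seasonal Analysis of Economic Time Series}.

Gill, R.~D. \& Levit, B.~Y. (1995). Applications of the van Trees inequality: a Bayesian Cram\'er-Rao bound. \emph{Bernoulli} 1.

Hodrick, R.~J. \& Prescott, E.~C. (1997). Postwar U.S. business cycles: an empirical investigation. \emph{Journal of Money, Credit and Banking} 29.

Kneip, A. (1994). Ordered linear smoothers. \emph{Annals of Statistics} 22.

Mallows, C.~L. (1973). Some comments on $C_p$. \emph{Technometrics} 15.

Matsuda, T. (2022). Adapting to general quadratic loss via singular value shrinkage. arXiv:2205.13840.

McElroy, T. (2018). Seasonal adjustment subject to accounting constraints. \emph{Statistica Neerlandica} 72.

Nemirovski, A. (2000). Topics in non-parametric statistics. \emph{Lecture Notes in Mathematics} 1738.

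Poloni, F. \& Sbrana, G. (2015). Multivariate trend-cycle extraction with the Hodrick-Prescott filter. arXiv:1508.05588.

Solnon, M., Arlot, S. \& Bach, F. (2012). Multi-task regression using minimal penalties. \emph{Journal of Machine Learning Research} 13; arXiv:1107.4512.

van Erven, T. \& Cugliari, J. (2015). Game-theoretically optimal reconciliation of contemporaneous hierarchical time series forecasts. In \emph{Modeling and Stochastic Learning for Forecasting in High Dimensions}.

Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.

Wickramasuriya, S.~L., Athanasopoulos, G. \& Hyndman, R.~J. (2019). Optimal forecast reconciliation for hierarchical and grouped time series through trace minimization. \emph{Journal of the American Statistical Association} 114.
\par\endgroup

\end{document}
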